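# Online Markov decision processes with exact value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration for online Markov decision processes (MDPs) applies a stochastic improvement operator to the average past reward and a running average of value functions. The running average was introduced as a cheap substitute for the optimal value function of the average reward. We show that learning fails if the exact function is supplied instead. On a fixed MDP with five states and two actions, every sequence of local improvement operators then has linear regret. For Gibbs policies, value functions accurate to $\mathcal E/t$ at each time $t$ force regret $\Omega(T/\mathcal E)$, and this is tight for $1\le\mathcal E\le\sqrt T$. With exact values, we also determine the optimal regret for randomly drawn monotone operators, $\Theta(T/\log T)$, and for $H$-layer problems, $\Theta(T^{H/(H+1)})$.

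## 1 Introduction

In an MDP with a fixed reward, the optimal value function tells the agent all it needs to know about the rewards at other states. Given this function, one step of lookahead yields an optimal action.

In an *online MDP*, the reward function changes arbitrarily, and the agent is judged by its *regret* against the best stationary policy in hindsight. Following the *leader*, the optimal policy for the average past reward, is unsafe even with one state. The choice must therefore be smoothed.

Even-Dar, Kakade and Mansour (2009) obtained regret $O(\sqrt T)$ by feeding on-policy action values to an expert algorithm at each state. Yu, Mannor and Shimkin (2009) proposed the *lazy follow-the-perturbed-leader* (lazy FPL) algorithm, which periodically solves the Bellman equation for the average reward. Zimin and Neu (2013) and Dick, György and Szepesvári (2014) obtained square-root regret by regularizing occupancy measures.

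Ma, Zhang and Sugiyama (2015) proposed *online MDP with policy iteration* (OMDP-PI) to avoid the linear programs of lazy FPL. It applies a stochastic improvement operator to a running average $V_t$ of on-policy value functions. The central step of their analysis, Proposition 5, aims to show that $V_t$ is close to the value function of the leader. In that analysis, a smaller distance gives a smaller regret.

This suggests a question: how well would the algorithm do if the distance were zero? We prove that its regret would be linear, whichever local operators are used. The error in $V_t$ is necessary, and for Gibbs policies we determine how large it must be.

Section 2 fixes the setting. Section 3 gives the main lower bound and the trade-off between accuracy and regret. Sections 4 and 5 treat random operators and layered state spaces. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendices.

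## 2 Problem definition and preliminaries

### 2.1 Online Markov decision process

The problem is specified by:

- finite sets $S$ and $A$ of states and actions, with $|A|\ge2$;
- a known transition probability $p(s'|s,a)$ and an initial distribution;
- reward functions $r_1,\dots,r_T:S\times A\to[0,1]$, fixed in advance, with $r_t$ revealed in full after round $t$.

In round $t$ the agent uses a policy $\pi_t$, and its state has distribution $d_t$. The regret is
$$
L(T)=\sup_\pi\mathbb E_\pi\sum_{t=1}^T r_t(s_t,a_t)-\mathbb E\sum_{t=1}^T r_t(s_t,a_t),
$$
where $\pi$ ranges over all stationary policies. Its supremum over reward sequences is $L^*(T)$. We write $R_t=\sum_{k\le t}r_k$ and $\hat r_t=R_t/t$, with $\hat r_0\equiv1/2$.

Except in Section 5, we make the usual mixing assumption on the transition matrices $P^\pi$.

**Assumption 1.** There is $\gamma<1$ such that $\|(d-d')P^\pi\|_1\le\gamma\|d-d'\|_1$ for all policies $\pi$ and distributions $d,d'$.

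We put $\tau=1/(1-\gamma)$. The positive constants $c,C$ and those in asymptotic notation depend only on the MDP, unless stated otherwise.

### 2.2 Preliminaries

Let $d_\pi$ be the stationary distribution of $\pi$. Put $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$ and $\rho_r(\pi)=\langle\mu_\pi,r\rangle$. Write $(PV)(s,a)=\sum_{s'}p(s'|s,a)V(s')$. The value function $V_r^\pi$ is determined by
$$
\rho_r(\pi)+V_r^\pi(s)=\sum_a\pi(a|s)(r+PV_r^\pi)(s,a),\qquad\langle d_\pi,V_r^\pi\rangle=0.
$$
We use $\operatorname{sp}(f)=\max f-\min f$ and $\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Three standard facts are needed.

**(F1)** Two policy sequences satisfy
$$
\|d_{t+1}-d'_{t+1}\|_1\le\gamma\|d_t-d'_t\|_1+\|\pi_t-\pi'_t\|.
$$
Hence their expected total rewards differ by $O(\sum_t\|\pi_t-\pi'_t\|)$. Likewise, $\|d_\pi-d_{\pi'}\|_1\le\tau\|\pi-\pi'\|$.

**(F2)** If $\|\pi_{t+1}-\pi_t\|\le\epsilon$ for all $t$, then $\|d_{t+1}-d_{\pi_{t+1}}\|_1\le\gamma\|d_t-d_{\pi_t}\|_1+\tau\epsilon$. Thus $\sum_t\|d_t-d_{\pi_t}\|_1=O(1+\epsilon T)$, and
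$$
L(T)=\max_\pi\sum_t\bigl(\rho_{r_t}(\pi)-\rho_{r_t}(\pi_t)\bigr)+O(1+\epsilon T).
$$

**(F3)** For $0<\eta\le\infty$, let
$$
(\mathcal T_r^\eta V)(s)=\eta^{-1}\ln\sum_a e^{\eta(r+PV)(s,a)},
$$
read as a maximum when $\eta=\infty$. The difference $\mathcal T_r^\eta V-\mathcal T_r^\eta V'$ equals $P^\pi(V-V')$ for some $\pi$, so $\mathcal T_r^\eta$ contracts the span by $\gamma$. It therefore has a unique fixed point $V_r^\eta$ modulo constants, and
$$
\operatorname{sp}(V-V_r^\eta)\le\tau\operatorname{sp}(\mathcal T_r^\eta V-V)\quad\text{for all }V.
$$
In particular, $\operatorname{sp}(V^\eta_{R_t}-V^\eta_{R_{t-1}})\le\tau$ and $\operatorname{sp}(V_r^\eta-V_r^\infty)\le\tau\ln|A|/\eta$.

The optimal value function is $V_r^*=V_r^\infty$, normalized to vanish at a reference state.

## 3 Online MDPs with exact value functions

### 3.1 Algorithm

An improvement operator $\Gamma$ maps a reward function and a value function to a policy. We call it *local* if $\Gamma(r,V)(\cdot|s)$ depends on $r$ only through the row $r(s,\cdot)$. It may depend arbitrarily on $s$, on $p$ and on the whole vector $V$.

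Assumption 2 of Ma et al. implies locality, so all of their operators are local. Greedy, $\epsilon$-greedy and noisy greedy selection are also local. We require no continuity.

Given local operators $\Gamma_1,\dots,\Gamma_T$, which may depend on $T$, consider
$$
\pi_t=\Gamma_t(\hat r_{t-1},V_{t-1}).
$$

- *OMDP-PI* uses $V_t=\frac1t\sum_{k\le t}V_{r_k}^{\pi_k}$.
- The *exact algorithm* uses $V_t=V^*_{\hat r_t}$.
- The *lazy exact algorithm* splits time into phases fixed in advance. It computes the policy of the exact algorithm at the start of each phase and keeps it throughout the phase.

The main example is the Gibbs policy with learning rates $\eta_t>0$:
$$
\pi_t(a|s)\propto\exp\{\eta_t(t-1)(\hat r_{t-1}+PV_{t-1})(s,a)\}.\tag{1}
$$
Its temperature is $1/(\eta_t(t-1))$, so (1) covers every temperature schedule.

### 3.2 Regret analysis

Let $M_5$ have *main states* $1,2$, *connectors* $1',2'$, a further state $0$, and actions $+,-$. With probability $1/2$, the next state is uniform on the five states. Otherwise it is given by
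$$
(i,+)\to i',\qquad(i',+)\to3-i\qquad(i=1,2),
$$
and every other pair leads to $0$. Assumption 1 holds with $\gamma=1/2$.

**Theorem 1.** *There are absolute constants $c,n_0>0$ such that the following hold on $M_5$ for every sequence of local operators.*

1. *The exact algorithm has $L^*(T)\ge c(T-n_0)-3$.*
2. *If $n\ge n_0$ phases have length at least $b\ge3$, the lazy exact algorithm has $L^*(T)\ge cb(n-n_0)-3$.*

**Remark.** The adversary lowers the cumulative reward of a suboptimal action at one state while the other state sends the agent there. It restores that reward while the other state sends the agent away. The agent loses in each cycle, although the cumulative differences between actions return to where they started. The upstream state cannot react, because $V^*$ does not depend on the reward of a suboptimal action. The work in the proof is to find a suitable cycle size when the operators vary arbitrarily across states and rounds.

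We prove Theorem 1 through three lemmas. The first constructs rewards for which exact values carry no information.

A *gap sequence* is a sequence of arrays $g_t(s,a)\ge0$ with $g_0=0$, $\min_a g_t(s,a)=0$ and $\|g_t-g_{t-1}\|_\infty\le1$.

**Lemma 2.** *Given a gap sequence, set $r_t=(1-g_t+g_{t-1})/2$. Then $V^*_{\hat r_t}=0$ for all $t$, and every algorithm satisfies*
$$
L(T)\ge G/2-\tau,\qquad G=\sum_t\mathbb E\,(g_t-g_{t-1})(s_t,a_t).
$$

*Proof.* We have $\hat r_t=(1-g_t/t)/2$, whose maximum is $1/2$ at every state. So $V=0$ solves the optimality equation. A policy $\pi$ supported on the zeros of $g_T$ has $\sum_t\rho_{r_t}(\pi)=T/2$, and by mixing it earns at least $T/2-\tau$. The agent earns $(T-G)/2$. ∎

The second lemma reduces the problem to a game with $n$ steps and a lag $\lambda\in\{0,2\}$. The agent specifies functions $u_k^i:\mathbb Z\to[0,1]$ for $i=1,2$ and $k\le n$. Here $u_k^i(x)$ represents the probability of $+$ at state $i$ when that action leads by $x$ units. With $x^+=\max(x,0)$, define
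$$
\ell_k^i(x,x')=(x')^+-x^+-u_k^i(x)(x'-x).
$$

The adversary chooses a *mode* $i\in\{1,2\}$ and a path $(x_k,y_k)$ in $\mathbb Z^2$. The path is at the origin for $k\le2$. At each step it rests or changes one coordinate by one. With $j=3-i$, its *gain* is
$$
W=\sum_{k=3}^n\Bigl[4\,\ell_k^i(x_{k-1},x_k)+\bigl(6+u^i_{k-\lambda}(x_{k-1-\lambda})\bigr)\ell_k^j(y_{k-1},y_k)\Bigr].\tag{2}
$$
Each step contributes at most $7$ in absolute value.

**Lemma 3.** *For the exact algorithm, put $n=T$, $\lambda=2$ and $w=1$. For the lazy algorithm, take $n,b$ as in Theorem 1 and put $\lambda=0$, $w=b-2$. The operators determine functions $u_k^i$ such that every mode and path yield a reward sequence with*
$$
L(T)\ge wW/1600-3.
$$
*Given the mode and path, this reward sequence does not depend on the operators.*

**Lemma 4.** *For all functions $u_k^i$, some mode and path have $W\ge2^{-25}(n-n_0)$, where $n_0=5\cdot2^{29}$.*

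Lemmas 3 and 4 are proved in Appendices A and B. Together they give Theorem 1. We have not optimized the constants.

For the Gibbs policy with a constant learning rate, no special MDP is needed.

**Theorem 5.** *Run the exact algorithm with (1) and $\eta_t\equiv\eta$ on any MDP satisfying Assumption 1. If $d_\pi$ is the same for all $\pi$, then $\inf_\eta L^*(T)=O(\sqrt T)$. Otherwise, $\inf_\eta L^*(T)=\Omega(T)$.*

The proof is in Appendix C.

### 3.3 Approximate value functions

A *value rule* is any map from histories $r_1,\dots,r_t$ to value functions $V_t$. It has *tracking error* at most $\mathcal E$ if
$$
\operatorname{sp}(V_t-V^*_{\hat r_t})\le\mathcal E/t
$$
for all $1\le t\le T$ and all reward sequences.

**Theorem 6.** *Let $1\le\mathcal E\le\sqrt T$, and use the Gibbs policy (1).*

1. *On $M_5$, every schedule $(\eta_t)$ and every value rule with tracking error at most $\mathcal E$ have $L^*(T)=\Omega(T/\mathcal E)$.*
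2. *On every MDP satisfying Assumption 1, some constant rate and some value rule with tracking error at most $\mathcal E$ have $L^*(T)=O(T/\mathcal E)$.*

**Proposition 7.** *OMDP-PI with (1) and $\eta_t\equiv T^{-1/2}$ has tracking error $O(\sqrt T)$ and regret $O(\sqrt T)$.*

Both are proved in Appendix D. With this schedule OMDP-PI is the algorithm of Even-Dar et al. with exponential weights, so the regret bound in Proposition 7 is theirs.

**Remark.** For $t$ of order $T$, the running average is within $O(T^{-1/2})$ of the exact value function. Removing this vanishing error raises the regret on $M_5$ from $O(\sqrt T)$ to $\Omega(T)$. By Theorem 6, no Gibbs algorithm with regret $O(\sqrt T)$ has a tracking error of smaller order there.

## 4 Online MDPs with random operators

The adversary in Theorem 1 knows the operators. We now let the agent draw the whole sequence $\Gamma_1,\dots,\Gamma_T$ at random, with arbitrary correlations across states and rounds. The rewards do not depend on the draw, and the regret includes the expectation over it.

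An operator is *monotone* if, for fixed $V$, the probability of $a$ at $s$ does not decrease when $r(s,a)$ rises or another entry of $r(s,\cdot)$ falls. Gibbs and noisy greedy operators are monotone.

**Theorem 8.** *Consider the exact algorithm with random local operators.*

1. *Under Assumption 1, use (1) with a constant rate $\eta$, where $\ln\eta$ is uniform on $[-\frac23\ln T,-\frac13\ln T]$. Then $L^*(T)=O(T/\log T)$.*
2. *On $M_5$, random monotone operators have $L^*(T)=\Omega(T/\log T)$.*
3. *On $M_5$, arbitrary random local operators have $L^*(T)\ge T\,2^{-O(\sqrt{\log T})}$.*

*Proof of part 1.* For an array $q$, write $\operatorname{gap}(q)(s,a)=\max_{a'}q(s,a')-q(s,a)$. Put $g_t=\operatorname{gap}(R_t+PV^*_{R_t})$. Then $\pi_{t+1}\propto e^{-\eta g_t}$, and (F3) gives $\|g_t-g_{t-1}\|_\infty\le1+\tau$.

The optimality equation gives $\rho_{R_t}(\pi)=\max_{\pi'}\rho_{R_t}(\pi')-\langle\mu_\pi,g_t\rangle$. Consequently,
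$$
\max_\pi\sum_t\bigl(\rho_{r_t}(\pi)-\rho_{r_t}(\pi_t)\bigr)=\sum_t\langle\mu_{\pi_t},g_t-g_{t-1}\rangle.\tag{3}
$$
Summation by parts turns the right side into
$$
\langle\mu_{\pi_{T+1}},g_T\rangle+\sum_t\langle\mu_{\pi_t}-\mu_{\pi_{t+1}},g_t\rangle.
$$
Entrywise, $\pi_{t+1}\le e^{-\eta g_t}$ and $\pi_t/\pi_{t+1}=1+O(\eta)$. Together with (F1), this gives $|\mu_{\pi_t}-\mu_{\pi_{t+1}}|\le C\eta e^{-\eta g_t}$. By (F2),
$$
L(T)\le C\Bigl(\frac1\eta+\eta T+\sum_{t,s,a}\eta\,g_t(s,a)e^{-\eta g_t(s,a)}\Bigr).
$$
The first two terms are at most $T^{2/3}$. The gaps do not depend on $\eta$, and for every $g\ge0$,
$$
\mathbb E[\eta ge^{-\eta g}]\le\frac3{\ln T}\int_0^\infty ge^{-\eta g}\,\mathrm d\eta\le\frac3{\ln T}.\qquad∎
$$

Parts 2 and 3 are proved in Appendix E for the game (2). They therefore also apply to the lazy algorithm, in the forms $\Omega(bn/\log n)$ and $bn\,2^{-O(\sqrt{\log n})}$.

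## 5 Online MDPs with layered state spaces

In $M_5$, either main state can be placed upstream of the other. If the order is fixed, the agent can make upstream states change more slowly.

Suppose each round is an episode that starts at a fixed state and passes through $H$ layers in order. The reward function and policy are fixed within an episode. Here $V_r^*$ is the finite-horizon optimal value function, and $\mu_\pi$ is the vector of state-action visit probabilities.

**Theorem 9.** *On every $H$-layer MDP, the exact algorithm with suitable local operators has $L^*(T)=O(T^{H/(H+1)})$. For each $H$, there is an MDP with two actions and two states per layer on which all local operators, including random ones, give $L^*(T)=\Omega(T^{H/(H+1)})$.*

The proof is in Appendix F. Already with two layers, the rate is $T^{2/3}$ rather than $\sqrt T$.

## 6 Comparison with previous works

- **Policy iteration based methods.** Even-Dar et al. (2009) and POLITEX (Abbasi-Yadkori et al., 2019) accumulate on-policy values. Recent work sharpens the square-root bounds for policy optimization in episodic problems (Li and Tsuchiya, 2026; Schlisselberg, Cohen and Mansour, 2026). We know of no earlier lower bound on regret in terms of closeness to the leader's value function.

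  Ma et al. (2015) state tracking and regret bounds with a common exponent $C_v$, relative to a restricted policy set. We use neither bound. Theorem 6 shows that, for Gibbs policies on $M_5$ compared with all stationary policies, the two exponents must sum to at least one.

- **Perturbed leader based methods.** Adding noise to the rewards *before* planning gives square-root regret in episodic problems (Wang and Dong, 2020; Dai, Luo and Chen, 2022). Our bounds concern noise added *after* planning:
$$
a_t\in\arg\max_a\{(\hat r+PV^*_{\hat r})(s_t,a)+n_t(a)\},
$$
where $\hat r$ is the average reward at the start of the phase. Suppose the $k$th phase has length $\lceil k^\alpha\rceil$ for a fixed $\alpha>0$, and the noise is drawn afresh from a law depending only on the phase. Then Theorem 1 gives linear regret. For any joint law of the noise, Theorem 8 still gives $T^{1-o(1)}$ when the noise is held fixed within phases.

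  This rule is lazy FPL as we recall it from Yu et al. (2009). On that reading, their $O(T^{3/4+\epsilon})$ guarantee cannot hold. We have not rechecked their text, and our claim concerns the displayed rule.

- **Regularization based methods.** The algorithms of Zimin and Neu (2013) and Dick et al. (2014) use the rewards at all states jointly, so they are not local. The upper bound in Theorem 6 is a standard regularized-leader argument. It uses the correspondence between conditional entropy and the soft Bellman equation described by Neu, Jonsson and Gómez (2017).

- **Other failures of Gibbs policies.** Known failures involve exploration (Osband, Van Roy and Wen, 2016; Cesa-Bianchi et al., 2017) or the fixed points of softmax backups (Asadi and Littman, 2017). Here the rewards are fully observed, the transitions are known and planning is exact.

- **Proof ideas.** Integrability of the response map is central to Hart and Mas-Colell (2001). Its counterpart in market making is path independence (Abernethy, Chen and Vaughan, 2013). Our cycles exploit its failure. Drawing a scale at random to gain a logarithmic factor appears in Drucker (2013) and in Feige, Koren and Tennenholtz (2017).

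## 7 Conclusion and future work

The optimal value function of the average reward is insufficient for local action selection in online MDPs. A smoothed policy plays suboptimal actions, and upstream states need to know what those actions earn. Exact values discard this information, while the running average in OMDP-PI retains it.

Two questions remain open. Our operators see the current pair $(\hat r,V)$, and we do not know the optimal regret when each state may use its entire local history. For random operators without monotonicity, there is also a gap between parts 1 and 3 of Theorem 8.

## Appendix A. Proof of Lemma 3

Fix a mode $i$ and a path, and let $j=3-i$. We build a gap sequence.

**Main states.** Position $x$ is represented by the gaps $wx^+/20$ for action $-$ and $w(-x)^+/20$ for action $+$. State $i$ follows $x_k$, and state $j$ follows $y_k$.

For the exact algorithm, step $k$ is round $k$. For the lazy algorithm, step $k$ is spread evenly over rounds $3,\dots,b$ of the $k$th selected phase, and these gaps stay fixed in all other rounds. In both cases they change by at most $1/20$ per round.

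**Other states.** State $0$ has zero gaps. Call action $-$ at $i'$ and action $+$ at $j'$ *wrong*. At time $t$, each wrong action has gap $t$ and the other connector actions have gap zero.

By Lemma 2, the value function supplied to the operator is zero. By locality, the probability of $+$ at a main state during step $k$ depends only on that state, on $k$, and on its position before the step. This defines $u_k^1$ and $u_k^2$ independently of the mode. Their values at unreachable positions are never used.

**Ideal connectors.** Let $d_t^\circ$ be the state distribution when the connectors never take wrong actions and all other policies are unchanged. For $t\ge4$,
$$
d_t^\circ(i)=\frac4{40},\qquad
d_t^\circ(j)=\frac1{10}+\frac12\Bigl(\frac1{10}+\frac1{20}\pi_{t-2}(+|i)\Bigr)=\frac{6+\pi_{t-2}(+|i)}{40}.
$$
In the lazy case, rounds $t-2$ and $t$ lie in the same phase whenever a main gap moves.

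Averaged over the action, the gap at a main state increases during one step by $w/20$ times the corresponding $\ell_k$. Thus under $d^\circ$ the main states contribute $wW/800$ to $G$, up to an error of at most $3/20$ from the first three rounds.

**Actual connectors.** Let $e_t\le2$ be the sum of the two wrong-action probabilities in round $t$. By (F1), $\sum_t\|d_t-d_t^\circ\|_1\le2\sum_te_t$. Passing from $d^\circ$ to $d$ therefore lowers the contribution of the main states by at most $\frac1{10}\sum_te_t$.

Every state has probability at least $1/10$ for $t\ge2$, so the connectors themselves contribute at least $\frac1{10}\sum_{t\ge2}e_t$. Hence $G\ge wW/800-1$, and Lemma 2 with $\tau=2$ finishes the proof. ∎

## Appendix B. Proof of Lemma 4

For integers $x\ge0$ and $h\ge1$, put
$$
N_k^i(x)=1-u_k^i(x)+u_k^i(-x)\in[0,2],\qquad\bar N_k^i(h)=\frac1h\sum_{x=0}^{h-1}N_k^i(x).
$$
Note that $N_k^i(0)=1$. The values of $\ell_k^i$ on the two outward moves $\pm x\to\pm(x+1)$ sum to $N_k^i(x)$. For $x\ge1$, its values on the two inward moves $\pm x\to\pm(x-1)$ sum to $-N_k^i(x)$.

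A *piece from $k_0$* is a portion of a path that is at the origin at times $k_0,k_0+1,k_0+2$. It is an *excursion* if it also ends at the origin. Because of the initial rests, the gains of consecutive pieces in one mode add.

### B.1 Loops and ramps

For a loop $\Lambda$ of $|\Lambda|$ moves, rests included, define its *circulation* $C_k$ as follows. Evaluate the $k$th term of (2) on each move of the loop, taking $x_{k-1-\lambda}=x_{k-1}$, and sum. We use two loops through the origin, with $x,h\ge1$.

The *segment* goes from $(x,0)$ to $(-x,0)$ and back. It has length $4x$, and telescoping gives
$$
C_k=4(1-N_k^i(x)).\tag{4}
$$

The *double rectangle* runs through
$$
(x,0)\to(x,\sigma h)\to(-x,\sigma h)\to(-x,0)\to(x,0),
$$
first for $\sigma=1$ and then for $\sigma=-1$. It rests twice before each vertical side, so its length is $8x+4h+8$. The outward vertical moves have weight $6+u_{k-\lambda}^i(x)$, and the inward ones have weight $6+u_{k-\lambda}^i(-x)$. Therefore
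$$
C_k=h\bigl(1-N^i_{k-\lambda}(x)\bigr)\bar N_k^j(h)+8\bigl(1-N_k^i(x)\bigr)+\bigl(6+u^i_{k-\lambda}(-x)\bigr)\bigl(1-N_k^j(h)\bigr).\tag{5}
$$
The last two terms sum to at least $-15$.

**Proposition 10.** *Let $\Lambda$ be either loop, and let $J$ be a set of steps in $(k_0+|\Lambda|+4,\;k_1-|\Lambda|]$. There is a random excursion from $k_0$ to $k_1$, whose law depends only on $\Lambda,J,k_0,k_1$, with expected gain at least*
$$
\frac1{|\Lambda|}\sum_{k\in J}C_k-7|\Lambda|.
$$

*Proof.* After the initial rests, go to a uniformly random position on the loop and rest twice. At each step in $J$ make the next move of the loop, and rest at all other steps. Finally return to the origin.

The approach and return need at most $|\Lambda|$ moves in total, so they cost at most $7|\Lambda|$. At each $k\in J$, the move is uniform on the loop. Whenever it is vertical, the first coordinate did not change in the preceding two steps. Its expected gain is thus $C_k/|\Lambda|$. ∎

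Given a set $J$ with $|J|\ge h$, an *outward ramp on $J$* moves the first coordinate from $0$ to $\pm h$, with a uniform sign. It moves during a uniformly chosen run of $h$ consecutive elements of $J$. An *inward ramp* moves from $\pm h$ to $0$ in the same way.

**Proposition 11.** *In mode $i$, let $a$ be the average of $\bar N_k^i(h)$ over $J$. The outward ramp has expected gain at least $2h(a-2h/|J|)$. The inward ramp has expected gain at least $-2h(a+1/h+2h/|J|)$.*

*Proof.* Averaged over the sign, a move from distance $x$ at step $k$ gains $2N_k^i(x)$ outward and $-2N_k^i(x)$ inward. The time of this move is uniform on a subset of $J$ that omits $h-1$ elements. So the mean of $N_k^i(x)$ is within $2h/|J|$ of its average over $J$. Sum over $0\le x<h$ for the outward ramp. For the inward ramp, sum over $1\le x\le h$ and use $N_k^i(h)-N_k^i(0)\le1$. ∎

### B.2 Induction on the scale

Put $K=2^{19}$, $h_0=2^{10}$ and $\epsilon=1/(32K)$, so that $n_0=5Kh_0$.

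**Proposition 12.** *Suppose $n-k_0\ge n_0$. In some mode, either an excursion from $k_0$ gains at least $\epsilon$ times its length, or a piece from $k_0$ to $n$ gains at least $\epsilon(n-k_0)$.*

*Proof.* Shift time so that $k_0=0$, and suppose there is no such excursion. Whenever $5Kh\le n$, it follows that
$$
\text{every excursion ending by time }5Kh\text{ gains less than }h/4.\tag{6}
$$
Let $I_h=(Kh,2Kh]$. For powers of two $h\ge h_0$ with $5Kh\le n$, we prove
$$
\frac1{|I_h|}\sum_{k\in I_h}\bar N_k^i(h)\ge\frac12\qquad(i=1,2).\tag{7}
$$
It suffices to show that, for each $1\le x<h$, at most a quarter of the steps in $I_h$ have $N_k^i(x)<3/4$. The average is then at least $9/16$.

*Base case.* Fix $i$ and $1\le x<h_0$, and let $F=\{k\in I_{h_0}:N_k^i(x)<3/4\}$. Apply Proposition 10 to the segment on $F$. By (4) and (6),
$$
|F|/(4x)-28x<h_0/4.
$$
Hence $|F|\le116h_0^2\le|I_{h_0}|/4$.

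*Inductive step.* Assume (7) at scale $h$. Fix $i$, let $j=3-i$, and put
$$
B=\{k\in(2Kh,4Kh+2]:\bar N_k^j(h)<1/8\}.
$$
Suppose $|B|\ge32h$. In mode $j$, use an outward ramp on $I_h$ followed by an inward ramp on $B$, with the same sign. By Proposition 11, this excursion has expected gain at least
$$
2h\Bigl(\frac12-\frac1{16}-\frac18-\frac1h-\frac1{16}\Bigr)\ge\frac h4,
$$
contradicting (6). So $|B|<32h$.

Now fix $1\le x<2h$, and put
$$
F=\{k\in I_{2h}:N_k^i(x)<3/4\},\qquad J=(F+\lambda)\setminus B.
$$
In mode $i$, the double rectangle with parameters $x,h$ has length at most $20h$. For $k\in J$, (5) gives $C_k\ge h/32-15\ge h/64$. Proposition 10 and (6) imply
$$
|J|/1280-140h<h/4.
$$
Therefore $|F|\le|J|+32h<2^{18}h=|I_{2h}|/4$. This proves (7) at scale $2h$.

*Conclusion.* Take the largest power of two $h$ with $5Kh\le n$. By (7) and Proposition 11, some outward ramp on $I_h$ gains at least $h/2\ge n/(20K)\ge\epsilon n$. Resting afterwards gives the required piece. ∎

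To prove Lemma 4, apply Proposition 12 from $k_0=0$, restarting at the end of each excursion. Stop after a piece of the second kind, or when fewer than $n_0$ steps remain. The gains sum to at least $\epsilon(n-n_0)$, and one mode accounts for at least half of the sum. Keep the pieces of that mode and rest at the origin in place of the others. ∎

## Appendix C. Proof of Theorem 5

Suppose first that $d_\pi=d$ for all $\pi$. Changing the action at a single state in $d=dP^\pi$ shows that $p(\cdot|s,a)$ does not depend on $a$ when $d(s)>0$. At those states, (1) is exponential weights applied to $r_t(s,\cdot)$. Also $\|d_t-d\|_1\le2\gamma^{t-1}$ for every policy sequence. Taking $\eta=T^{-1/2}$ gives regret $O(\sqrt T)$.

Now suppose $d_\pi$ is not constant. For $q\in\mathbb R^{S\times A}$, let $\pi_q$ be its row-wise softmax, and consider the one-form
$$
\omega=\langle\mu_{\pi_q},\mathrm d\operatorname{gap}(q)\rangle.
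$$
We claim that some closed polygon has a nonzero integral. Assume otherwise.

For a deterministic policy $\sigma$, the form $\omega$ agrees with
$$
\omega_\sigma=\sum_{s,a}\mu_{\pi_q}(s,a)\,\mathrm d\bigl(q(s,\sigma(s))-q(s,a)\bigr)
$$
on the open cone where $\sigma$ is strictly greedy. So $\omega_\sigma$ is closed on that cone. Its coefficients are real analytic, hence it is closed everywhere.

Subtract the forms of two policies that differ only at $s$. This shows that $d_{\pi_q}(s)\,\mathrm d(q(s,a)-q(s,a'))$ is closed for $a\ne a'$. Thus $d_{\pi_q}(s)$ does not depend on any row of $q$ other than row $s$. Since $\sum_sd_{\pi_q}(s)=1$, it does not depend on row $s$ either. By continuity $d_\pi$ is constant, a contradiction.

We may orient the polygon to have a positive integral and join it to the origin by a segment traversed in both directions. Parametrize it periodically as $q(\cdot)$, with $q(0)=0$ and speed at most $1/2$ in the supremum norm.

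Put $\theta=\eta/2$. Under the rewards of Lemma 2, $\pi_t\propto e^{-\theta g_{t-1}}$. We distinguish three ranges of $\theta$.

- **Intermediate rates.** Take $g_t=\operatorname{gap}(q(\theta t))/\theta$. By (F2) and the Lipschitz continuity of $\mu_{\pi_q}$, the quantity $G$ equals $\theta^{-1}$ times the integral of $\omega$ along $q|_{[0,\theta T]}$, up to $O(1+\theta T)$. Hence $G\ge cT-C(1+1/\theta+\theta T)$. This is $\Omega(T)$ for $C_1/T\le\theta\le c_1$, with suitable constants $C_1\ge1$ and $c_1>0$.

- **Rates $\theta>c_1$.** Fix an action $a_1$. At every state, let it alternately lead and trail all other actions by a gap of $1/2$. All states have the same policy and gaps, so $d_t$ plays no role. After the first round, each pair of rounds contributes $u(1/2)-u(-1/2)\ge c$ to $G$, where $u(x)=e^{\theta x}/(e^{\theta x}+|A|-1)$.

- **Rates $\theta<C_1/T$.** Give every action other than $a_1$ the gap $\min(t,T/C_1)$. These actions keep total probability at least $1/(1+e)$, so $G\ge T/(C_1(1+e))$.

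Lemma 2 gives linear regret in each case. ∎

## Appendix D. Proofs of Theorem 6 and Proposition 7

We use the elementary bound $\|\operatorname{softmax}(q)-\operatorname{softmax}(q')\|_1\le\operatorname{sp}(q-q')$.

**Lower bound.** Put $\Sigma=\sum_{t=2}^T\min(1,\eta_t)$. Let $\pi_t^\circ$ be the policy (1) with the same rates and exact values. Then $\pi_1=\pi_1^\circ$, and
$$
\|\pi_t-\pi_t^\circ\|\le\min(2,\eta_t\mathcal E)\le2\mathcal E\min(1,\eta_t).
$$
Theorem 1 and (F1) give
$$
L^*(T)\ge cT-C\mathcal E\Sigma-C.\tag{8}
$$

At state $0$ the two actions have the same transitions, so the value function cancels from (1). Let them alternately lead by a gap of $1/2$, and set all other gaps to zero. Each round $t\ge2$ contributes
$$
d_t(0)\cdot\tfrac12\tanh(\eta_t/8)\ge c\min(1,\eta_t)
$$
to $G$. By Lemma 2, $\Sigma\le C(L^*(T)+2)$. Substituting in (8) gives $L^*(T)\ge cT/\mathcal E-C$. Since $T/\mathcal E\ge\sqrt T$, this proves part 1.

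**Upper bound.** Take $\eta=\tau\ln|A|/\mathcal E$ and $V_t=V^\eta_{R_t}/t$. By (F3), the tracking error is at most $\mathcal E$ and $\|\pi_{t+1}-\pi_t\|=O(\eta)$.

Let $\mathcal H(\pi)\in[0,\ln|A|]$ be the entropy of $\pi(\cdot|s)$ averaged over $s\sim d_\pi$. The variational formula for log-sum-exp, averaged over $d_\pi$, shows that
$$
\rho_{R_t}(\pi)+\mathcal H(\pi)/\eta
$$
is at most the constant $\mathcal T^\eta_{R_t}V^\eta_{R_t}-V^\eta_{R_t}$. Equality holds at $\pi_{t+1}$, so $\pi_{t+1}$ maximizes this expression. Induction on $T$ gives, for every $\pi$,
$$
\sum_t\rho_{r_t}(\pi)+\mathcal H(\pi)/\eta\le\sum_t\rho_{r_t}(\pi_{t+1})+\mathcal H(\pi_1)/\eta.
$$
By (F1), replacing $\pi_{t+1}$ with $\pi_t$ costs $O(\eta T)$. Then (F2) gives $L(T)=O(1+1/\eta+\eta T)=O(T/\mathcal E)$. ∎

**Proof of Proposition 7.** Put $q_k=r_k+PV_{r_k}^{\pi_k}$, whose span is at most $1+\tau$. At each state, (1) is exponential weights applied to $q_k(s,\cdot)$. Applying Jensen's inequality and Hoeffding's lemma to the log-sum-exp potential gives
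$$
0\le\max_a\sum_{k\le t}q_k(s,a)-\sum_{k\le t}\langle\pi_k(\cdot|s),q_k(s,\cdot)\rangle\le\frac{\ln|A|}\eta+\frac{\eta t(1+\tau)^2}8=O(\sqrt T).
$$
The middle expression equals
$$
\bigl(\mathcal T^\infty_{R_t}(tV_t)\bigr)(s)-tV_t(s)-\sum_{k\le t}\rho_{r_k}(\pi_k).
$$
So (F3) gives the tracking bound. The regret bound follows from (F2) and the identity
$$
\rho_{r_k}(\pi)-\rho_{r_k}(\pi_k)=\sum_sd_\pi(s)\langle\pi(\cdot|s)-\pi_k(\cdot|s),q_k(s,\cdot)\rangle.\qquad∎
$$

## Appendix E. Proof of the lower bounds in Theorem 8

The functions $u_k^i$ are now random. Let $W^*\ge0$ be the largest expected gain of a fixed mode and path. Lemma 3 holds for each draw, so it suffices to bound $W^*$ from below. We take $n$ large.

Let $I$ be the set of steps in $(n/4,3n/4]$. Write $\langle\cdot\rangle$ for the average over $k\in I$ and the draw, and define
$$
\nu(h)=\min_{i}\min_{0\le x<h}\langle N_k^i(x)\rangle.
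$$
Thus $\nu(1)=1$. For $|\Lambda|,h\le n/8$, Propositions 10 and 11 with $J=I$ give
$$
\langle C_k\rangle\le C|\Lambda|\,\frac{W^*+|\Lambda|}n,\qquad W^*\ge2h\Bigl(\nu(h)-\frac{Ch}n\Bigr).\tag{9}
$$
Shifting $k$ by $\lambda$ changes $\langle N_k^i(x)\rangle$ by $O(1/n)$.

**Monotone operators.** Here $0\le N_k^i\le1$. The last two terms of (5) are nonnegative, so
$$
C_k\ge h\bigl(\bar N_k^j(h)-N^i_{k-\lambda}(x)\bigr).
$$
Apply (9) for both modes and all $1\le x<2h$. For $h\le n/160$, this yields
$$
\nu(2h)\ge\nu(h)-C(W^*+h)/n.
$$
Summing over powers of two gives $\nu(h)\ge1-C(W^*\log n+h)/n$.

Choose $h$ to be a power of two comparable to a sufficiently small constant times $n$. Either $W^*=\Omega(n/\log n)$, or $\nu(h)\ge1/2$. In the second case, (9) gives $W^*=\Omega(n)$.

**Arbitrary operators.** Now $0\le N_k^i\le2$, and (5) gives
$$
C_k\ge h\bigl(\bar N_k^j(h)-2N^i_{k-\lambda}(x)\bigr)-15.
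$$
For an integer $D\ge2$ and $x<Dh$, the double rectangle has length at most $10Dh$. So (4) and (9) give, for $Dh\le n/80$,
$$
\nu(D)\ge1-\frac{CD(W^*+D)}n,\qquad
\nu(Dh)\ge\frac{\nu(h)}2-C\Bigl(\frac1h+\frac{D(W^*+Dh)}n\Bigr).
$$

Put $m=\lceil\sqrt{\log_2n}\rceil$ and $D=2^{2m}$, and suppose $W^*\le n/D^4$. Let $h_*$ be the largest power of $D$ not exceeding $n/D^2$. Iterating from $D$ to $h_*$ takes at most $m/2$ steps, each with error $O(1/D)$. Therefore $\nu(h_*)\ge2^{-m/2}-O(1/D)$.

Since $h_*>n/D^3$, (9) gives $W^*\ge h_*2^{-m/2}>n/D^4$, a contradiction. Hence $W^*>n2^{-8m}$. ∎

## Appendix F. Proof of Theorem 9

**Upper bound.** Put $\theta=T^{-1/(H+1)}$. In layer $l$, use the Gibbs operator with constant rate $\eta^{(l)}=\theta^{H+1-l}$, and set $\eta^{(0)}=0$.

With $g_t=\operatorname{gap}(R_t+PV^*_{R_t})$, the regret is exactly the right side of (3), and $\|g_t-g_{t-1}\|_\infty\le H$. For $s$ in layer $l$, define
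$$
\psi_t(s)=\frac1{\eta^{(l)}}\ln\sum_ae^{-\eta^{(l)}g_t(s,a)}\in\Bigl[0,\frac{\ln|A|}{\eta^{(l)}}\Bigr].
$$
Hoeffding's lemma gives
$$
\langle\pi_t(\cdot|s),(g_t-g_{t-1})(s,\cdot)\rangle\le\psi_{t-1}(s)-\psi_t(s)+O(\eta^{(l)}).
$$
The probability of visiting $s$ depends only on earlier layers, so it changes by $O(\eta^{(l-1)})$ per round. By summation by parts, $s$ contributes
$$
O\Bigl(\frac{1+\eta^{(l-1)}T}{\eta^{(l)}}+\eta^{(l)}T\Bigr)=O(\theta^{-H}+\theta T)=O(T^{H/(H+1)}).
$$

**Lower bound.** Each layer has a main state and a second state, and episodes start at the first main state. Action $+$ at a main state leads to the next main state. Every other pair leads uniformly to the two states of the next layer.

Use the rewards of Lemma 2, with gaps $x^+$ and $(-x)^+$ representing position $x$. The optimal value in layer $l$ is $(H-l+1)/2$, whatever the gaps. Locality therefore defines $u_k^l$ and $N_k^l$ as before. The regret is exactly $G/2$. Take $n=T$, let $W^*$ be the largest expected value of $G$, and put
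$$
\nu_l(h)=\min_{0\le x<h}\langle N_k^l(x)\rangle.
$$

Move only the main states in layers $l$ and $l+1$, keeping all other gaps zero. The first is visited with a probability $a_k\in[1/2,1]$ that does not depend on the path. The second is visited with probability $(1+a_ku_k^l(x))/2$. The proofs of Propositions 10 and 11 apply with these weights and no lag.

The double rectangle has circulation
$$
C_k\ge\frac h2a_k\bigl(1-N_k^l(x)\bigr)\bar N_k^{l+1}(h)-3\ge h\Bigl(\frac14\bar N_k^{l+1}(h)-N_k^l(x)\Bigr)-3.
$$
The segment in layer $H$ has circulation $a_k(1-N_k^H(x))\ge1/2-N_k^H(x)$. As in Appendix E,
$$
\nu_H(D)\ge\frac12-\frac{CD(W^*+D)}T,\qquad
\nu_l(Dh)\ge\frac{\nu_{l+1}(h)}4-C\Bigl(\frac1h+\frac{D(W^*+Dh)}T\Bigr).
$$

If $W^*>T^{H/(H+1)}$, we are done. Otherwise take $D=\lfloor\epsilon T^{1/(H+1)}\rfloor$ and iterate with $h=D,\dots,D^{H-1}$. Each error is $O(\epsilon+1/D)$. For $\epsilon$ small in terms of $H$ and $T$ large, we obtain $\nu_1(D^H)\ge4^{-H}$.

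The first main state is visited with probability one. An outward ramp there gives
$$
W^*\ge\tfrac12D^H\bigl(4^{-H}-O(D^H/T)\bigr)=\Omega(T^{H/(H+1)}).\qquad∎
$$
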